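# Extracting concepts under thick constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeudy and Rioult showed that transposing a Boolean matrix exchanges monotone and anti-monotone constraints on its concepts. Either kind can therefore be pushed into an extraction. However, a constraint as simple as "frequency between 20% and 30%" is of neither kind in either orientation. We ask which Boolean combinations of such thresholds can be pushed.

We call a constraint *ε-thick* if two rejected concepts that enclose an accepted one always differ on more than a weighted fraction ε of the rows and columns. For a matrix with $N$ rows and columns in total, we list exactly the concepts satisfying any ε-thick constraint, with delay $N^{7/\varepsilon+O(1)}$ and in polynomial space. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. We deduce a dichotomy for fixed Boolean combinations of relative size and frequency thresholds without equality tests: either the constraint is thick, or the extraction is NP-hard.

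**Keywords:** Data mining, Formal concepts, Closed itemsets, Constraints, Polynomial delay.

## 1 Motivations

A collection of gene expression experiments can be summarized by a Boolean matrix recording which genes are over-expressed in which cells (Table 1). A concept is a maximal rectangle of ones in this matrix. It pairs a group of genes with the cells in which they are all active.

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|
| $o_1$ | 1 | 1 | 1 | 0 |
| $o_2$ | 1 | 1 | 0 | 0 |
| $o_3$ | 1 | 0 | 0 | 1 |
| $o_4$ | 1 | 0 | 1 | 1 |

*Table 1. Four genes and four cells. The pair $(a_1a_2,\,o_1o_2)$ is a concept.*

Concepts can be exponentially numerous, so the analyst selects some of them with a constraint. A group of genes active almost everywhere says little about any particular situation, and a group active almost nowhere may be noise. It is thus natural to bound the frequency on both sides.

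Each bound is easy to handle alone. Minimum frequency is anti-monotone and prunes a search over sets of genes. By the projection of Jeudy and Rioult (2005), maximum frequency becomes anti-monotone in the transposed matrix. But transposition only swaps the roles of the two bounds, and pushing one while filtering with the other can be very wasteful.

For instance, take $10r$ cells and $2r$ genes. For $1\le i\le r$, gene $a_i$ is active in every cell except $o_i$, and gene $b_i$ is active exactly in the cells $o_{r+1},\dots,o_{2r}$ other than $o_{r+i}$. There are $2^r$ concepts of frequency at least 20% and $2^r-1$ of frequency at most 30%. None satisfies both bounds.

### 1.1 Contribution

We study which Boolean combinations of size and frequency thresholds allow an extraction in time polynomial in the data and the answer. There are two obstacles.

1. **Locating the solutions.** They lie in the middle of the concept lattice, possibly in many separate pieces, with exponentially many rejected concepts on each side.
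2. **Moving between solutions.** Adding one gene to a concept can remove many cells, and can also bring in many other genes by closure. One step may thus jump over the accepted region.

Closed sets can be listed in output-polynomial time under minimum frequency (Boros et al., 2002; Uno et al., 2003) and in strongly accessible set systems (Boley et al., 2010). Buzmakov et al. (2017) treat constraints that are anti-monotone along a chain of projections of the data. These methods grow solutions from more general solutions, which a maximum frequency rejects. Korhonen's (2020) algorithm for small minimal separators covers one constraint of a different kind, a lower bound on the number of genes plus the number of cells.

Conjunctions of monotone and anti-monotone constraints are accepted by DualMiner (Bucila et al., 2003), by D-Miner (Besson et al., 2004) combined with projection, and by the algorithm of Cerf et al. (2009). These algorithms have no output-polynomial guarantee. None is possible for the whole class unless P = NP, since deciding whether some concept has a prescribed size is NP-complete (Kuznetsov, 2001). We know of no earlier output-polynomial algorithm even for a fixed relative frequency window.

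We show that, for thresholds, hardness arises only where the accepted region is thin.

- Every ε-thick constraint, even one given as a black box, can be pushed with delay $N^{7/\varepsilon+O(1)}$ and polynomial space (Theorem 1).
- Every fixed threshold constraint is either thick or NP-hard, and a finite test tells which (Theorem 2). The thresholds may concern several classes of cells and of genes.
- The exponent must grow linearly with $1/\varepsilon$, even for frequency windows, unless the Exponential Time Hypothesis fails (Theorem 3).

The algorithm borrows two ideas. The kernels of Section 3.1 are a form of the fingerprints of Kleitman and Winston (1982), and the final traversal is the reverse search of Avis and Fukuda (1996). The new ingredient is a ranking of the concepts that has few local minima under every thick constraint.

Section 2 fixes the notation and defines thickness. Section 3 constructs the ranking, Section 4 derives the three theorems, and Section 5 concludes.

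## 2 Definitions

A database $db$ is a relation between a set $\mathcal A$ of $m$ **attributes** and a disjoint set $\mathcal O$ of $n$ **objects**. We put $V=\mathcal A\cup\mathcal O$ and $N=m+n$, and we number the elements of $V$ from $1$ to $N$. Input databases have $m,n\ge1$.

An attribute and an object are in **conflict** if their entry in the matrix is 0. We write $Z(v)$ for the set of elements in conflict with $v$, and $Z(X)=\bigcup_{v\in X}Z(v)$.

### 2.1 Galois connection

The Galois operators are $f(O)=\mathcal A\setminus Z(O)$ and $g(A)=\mathcal O\setminus Z(A)$. The **frequency** of $A$ is $\mathrm{Freq}(A)=|g(A)|$. A **concept** is a pair $x=(A_x,O_x)$ with $A_x=f(O_x)$ and $O_x=g(A_x)$. We identify $x$ with the set $A_x\cup O_x$. The concepts are then exactly the maximal conflict-free subsets of $V$.

We write $x\le y$ if $A_x\subseteq A_y$, or equivalently $O_x\supseteq O_y$. This order is a lattice, with least element $\bot$, greatest element $\top$ and join $\vee$. Two distinct comparable concepts are **neighbours** if no concept lies strictly between them.

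An attribute $a$ or an object $o$ is added to a concept as follows:
$$x+a=\big(f(O_x\setminus Z(a)),\ O_x\setminus Z(a)\big),\qquad x+o=\big(A_x\setminus Z(o),\ g(A_x\setminus Z(o))\big).$$
Thus $x+a$ is the least concept $\ge x$ containing $a$, and $x+o$ is the greatest concept $\le x$ containing $o$. The following facts are direct consequences.

**Property 1.**

- (a) If $y$ lies between $x$ and $z$, then $x\cap z\subseteq y\subseteq x\cup z$.
- (b) $x\setminus(x+v)=x\cap Z(v)$.
- (c) If $y$ lies between $x$ and $x+v$, then $y+v=x+v$.
- (d) If $x$ and $y$ are neighbours, then $y\setminus x\neq\emptyset$. Every $v\in y\setminus x$ satisfies $y=x+v$, and hence $x\setminus y\subseteq Z(v)$.

By (d), a concept has at most $N$ neighbours. They are found in polynomial time by comparing the concepts $x+v$.

For distinct comparable concepts $x$ and $y$, let $\mathrm{next}(x,y)$ be the neighbour $x+v$ of $x$ that lies between $x$ and $y$, with $v$ as small as possible. The **route** from $x$ to $y$ is the sequence $x_0=x$, $x_{i+1}=\mathrm{next}(x_i,y)$, stopped at $y$. It has at most $\min(m,n)$ steps, and each of its suffixes is a route.

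### 2.2 Constraints

A **constraint** is a Boolean function on the concepts of a database. The concepts it accepts are its **solutions**.

Give each $v\in V$ a rational weight $\mu(v)\ge0$, with total weight $\mu(V)\le1$. The **distance** $d(x,y)$ is the weight of the symmetric difference of $x$ and $y$. Put $h(x)=\mu(A_x)-\mu(O_x)$. If $x\le y$, then $d(x,y)=h(y)-h(x)$, so distances add along chains.

**Definition 1 (Thick constraint).** Let $\varepsilon>0$. A constraint is **ε-thick** for $(db,\mu)$ if $d(p,p')>\varepsilon$ whenever $p\le x\le p'$ are concepts, $x$ is a solution, and neither $p$ nor $p'$ is a solution.

**Proposition 1.** *The following constraints are ε-thick:*

- *every monotone or anti-monotone constraint on $A_x$ or on $O_x$;*
- *every constraint $\alpha\le h(x)\le\alpha+\varepsilon$;*
- *every disjunction of constraints that are ε-thick for the same weights.*

*Proof.* In the first case the solutions are closed upwards or downwards, so no triple as in Definition 1 exists. In the second, such a triple has $h(p)<\alpha$ and $h(p')>\alpha+\varepsilon$. In the third, apply the definition to a disjunct that accepts $x$. ∎

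Table 2 lists some instances of the second case.

| Constraint | Nonzero weights | ε |
|---|---|---|
| $\gamma_1\le \mathrm{Freq}(A)\le\gamma_2$ | $1/n$ per object | $(\gamma_2-\gamma_1)/n$ |
| $\alpha_1\le\lvert A\rvert\le\alpha_2$ | $1/m$ per attribute | $(\alpha_2-\alpha_1)/m$ |
| $\alpha_1\le \mathrm{SUM}(A)\le\alpha_2$, with values $\ge0$ | value of $a$ divided by $\mathrm{SUM}(\mathcal A)$ | $(\alpha_2-\alpha_1)/\mathrm{SUM}(\mathcal A)$ |
| $-\eta\le\lvert A\rvert/m-\lvert O\rvert/n\le\eta$ | $1/(2m)$ per attribute, $1/(2n)$ per object | $\eta$ |

*Table 2. Thick constraints that are in general neither monotone nor anti-monotone.*

### 2.3 Problem definition

We are given $db$, $\mu$, a rational $\varepsilon$, and a test for an ε-thick constraint. We must output every solution exactly once, and nothing else. Each call to the test counts as one step.

The **delay** is the longest time spent without an output, including before the first and after the last. An algorithm is **output-polynomial** if its total time is polynomial in the input length and the number of solutions.

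## 3 Ranking of concepts

Fix $\delta>0$. We rank the concepts, without looking at the constraint, so that all but a few of them lie between two better-ranked concepts at distance at most $7\delta$ from each other. A $7\delta$-thick constraint cannot block the way from a solution to both of them.

### 3.1 Definitions and properties

A database is **δ-dense** if $\mu(Z(v))\le\delta$ for every $v$. We first attach a δ-dense submatrix to each concept.

For a conflict-free set $K$, put $V_K=V\setminus Z(K)$. An element $v\in V_K$ is **$K$-heavy** if $\mu(Z(v)\cap V_K)>\delta$, and **$K$-light** otherwise. In particular, the elements of $K$ are $K$-light.

Let $L_K$ be the set of $K$-light elements. Let $db_K$ be the submatrix on $L_K$, with the same weights and numbering. It is δ-dense.

**Definition 2 (Kernel).** The **kernel** $K(x)$ of a concept $x$ is the following sequence. Start with $K$ empty. While $x$ contains a $K$-heavy element, append the smallest one to $K$.

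To compare two kernels, we append the symbol $\infty$ to each and use the lexicographic order.

**Proposition 2.** *Let $K=K(x)$.*

- *(a) $K$ has fewer than $1/\delta$ terms, $K\subseteq x\subseteq L_K$, and $x$ is a concept of $db_K$.*
- *(b) If a concept $y$ contains $K$, then $y\subseteq V_K$ and $K(y)\le K$. The inequality is strict if $y\not\subseteq L_K$.*

*Proof.* A concept containing $K$ avoids $Z(K)$, so it lies in $V_K$.

(a) Each new term lowers $\mu(V_K)$ by more than $\delta$, which bounds the length. At the end $x$ has no heavy element, so $x\subseteq L_K$. Since $x$ is a maximal conflict-free subset of $V$, it is also one of $L_K$.

(b) As long as the constructions for $x$ and $y$ agree, the next term of $K$ is a heavy element of $y$. The construction for $y$ therefore picks that term or a smaller one. Once $K$ is exhausted, its next symbol is $\infty$. Hence $K(y)\le K$. By (a), equality implies $y\subseteq L_K$. ∎

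**Example 1.** In Table 1, give each object weight $1/4$, and take $\delta=1/4$. With the attributes in their natural order, the kernel of $(a_1a_2a_3,\,o_1)$ is $K=(a_2)$. The objects $o_3$ and $o_4$ are outside $V_K$, and $a_4$ is still heavy. So $L_K=\{a_1,a_2,a_3,o_1,o_2\}$.

### 3.2 Dense databases

In this subsection the database is δ-dense. An attribute $v$ is **mild** for a concept $y$ if $d(y,y+v)\le3\delta$. Density alone does not make every attribute mild, because the closure may bring in many other attributes.

**Proposition 3.**

- *(a) Neighbours are at distance at most $2\delta$.*
- *(b) If $q\ne\top$ and $y_1,y_2\ge q$, then some attribute $v\notin q$ is mild for both $y_1$ and $y_2$.*

*Proof.* For (a), apply Property 1(d) in both directions.

For (b), let $R=\mathcal A\setminus A_q$, which is nonempty. For $v\in R$, let $\Gamma_i(v)$ be the weight of $(y_i+v)\setminus y_i$. This set is contained in $R$.

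For each attribute $b\notin y_i$, choose an object $\pi_i(b)\in y_i$ in conflict with $b$. If $b\in y_i+v$, then $\pi_i(b)\notin y_i+v$, so $v\in Z(\pi_i(b))$ by Property 1(b). Therefore
$$\sum_{v\in R}\mu(v)\,\Gamma_i(v)\ \le\sum_{b\in\mathcal A\setminus y_i}\mu(b)\,\mu\big(Z(\pi_i(b))\big)\ \le\ \delta\,\mu(R).$$

If $\mu(R)>0$, averaging gives some $v\in R$ with $\Gamma_1(v)+\Gamma_2(v)\le2\delta$. If $\mu(R)=0$, every $v\in R$ has this property. Finally, $y_i\setminus(y_i+v)\subseteq Z(v)$ has weight at most $\delta$. ∎

We now describe a concept $x$ by an attempt to climb to it. The climb has a current position $q$ and a target $t$.

**Definition 3 (Trace).** The **trace** of $x$ is the word written by the following process. Start with $(q,t)=(\bot,\top)$. In each round, apply the first rule whose condition holds, where $q^+$ denotes $\mathrm{next}(q,t)$.

- **Rule 0.** If $x=q$, write $(0,0)$ and stop.
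- **Rule 1.** If $q^+\le x$, write $(1,0)$ and continue with $(q^+,t)$.
- **Rule 2.** If $d(q,\,x\vee q^+)\le5\delta$, write $(2,|A_x|)$ and stop.
- **Rule 3.** If $A_x\setminus A_q$ contains an attribute that is mild for $q^+$, let $v$ be the smallest one. Write $(3,v)$ and continue with $(q+v,\ q^++v)$.
- **Rule 4.** Otherwise, write $(4,|A_x|)$ and stop.

The process maintains three invariants: $q\le x$; $q\le t$; and either $t=\top$ or $t\not\le x$. Rule 3 preserves the last one because it is used only when $q^+\not\le x$. Hence $q<t$ whenever Rule 0 fails, and $q^+$ is well defined. The position $q$ increases strictly, so the trace is computed in polynomial time.

Symbols and traces are compared lexicographically. No trace is a proper prefix of another.

**Proposition 4.** *Suppose that $x$ is not on the route from $\bot$ to $\top$. Then there are an object $o$ and an attribute $a$ such that $x+o$ and $x+a$ both have smaller traces than $x$, and $d(x+o,\,x+a)\le5\delta$.*

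*Proof.* Let $(q,t)$ be the pair in the last round for $x$.

*Step 1: the last rule is 2 or 4.* Suppose it is Rule 0, so that $x=q$. If Rule 3 was never used, then $x$ is on the route from $\bot$ to $\top$, which is excluded. Consider the last use of Rule 3, with position $r$, next concept $r^+$ and attribute $v$. The target has not changed since then, so $x=q\le t=r^++v$. Thus $r\le x\vee r^+\le r^++v$, and
$$d(r,\,x\vee r^+)\le d(r,r^+)+d(r^+,\,r^++v)\le2\delta+3\delta .$$
Rule 2 would have been applied in that round, a contradiction. In particular, $q<x$.

*Step 2: for a concept $y\ge q$, it suffices to examine the last round.* Consider an earlier round in which $x$ and $y$ have the same pair. In that round $x$ uses Rule 1, or Rule 3 with some attribute $v$. Its next position is $\le q\le y$. So the condition of the same rule holds for $y$, with $v$ eligible in the case of Rule 3.

Hence $y$ writes either a smaller symbol or the same symbol, and the same symbol leads to the same next pair. Either $y$ already has a smaller trace than $x$, or it reaches $(q,t)$ having written the same word as $x$. Below we may assume the latter.

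*Step 3: choice of the object.* Let $p=\mathrm{next}(x,q)$. Then $q\le p<x$, and $p=x+o$ for some object $o$.

If $x$ stops by Rule 2, the condition of Rule 2 also holds for $p$, because $q\le p\vee q^+\le x\vee q^+$. So $p$ writes a symbol at most $(2,|A_p|)$. If $x$ stops by Rule 4, then $p$ writes a symbol at most $(4,|A_p|)$. Since $|A_p|<|A_x|$, the trace of $p$ is smaller in both cases.

*Step 4: choice of the attribute.* Suppose that $x$ stops by Rule 2. Take $a\in q^+\setminus q$. Then $q^+=q+a$, so $x+a=x\vee q^+$. This concept uses Rule 1 at $(q,t)$ and thus has a smaller trace. Moreover,
$$d(p,\,x+a)\le d(q,\,x\vee q^+)\le5\delta .$$

Suppose that $x$ stops by Rule 4. By Proposition 3(b), some attribute $a\notin q$ is mild for both $x$ and $q^+$. The condition of Rule 3 holds for $x+a$, so its trace is smaller. Moreover,
$$d(p,\,x+a)=d(p,x)+d(x,\,x+a)\le2\delta+3\delta .\qquad∎$$

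### 3.3 Arbitrary databases

A concept of $db_K$ need not be a concept of $db$, since it may be possible to extend it with heavy elements. We deal with this by counting the arrival of a heavy element as an improvement.

**Definition 4 (Rank, seed, move).** Let $x$ be a concept of $db$.

- Its **rank** $\rho(x)$ is the pair formed by $K(x)$ and the trace of $x$ in $db_{K(x)}$. Ranks are compared lexicographically.
- It is a **seed** if it lies on the route from the least to the greatest concept of $db_{K(x)}$.
- A **move** from $x$ is an initial segment $x_0,\dots,x_j$, with $j\ge0$, of the route in $db$ from $x$ to some $x+v$.

**Proposition 5.** *If $x$ is not a seed, there are two moves from $x$, ending at concepts $p\le x$ and $p'\ge x$, such that*
$$\rho(p)<\rho(x),\qquad\rho(p')<\rho(x),\qquad d(p,p')\le7\delta .$$

*Proof.* Let $K=K(x)$. Apply Proposition 4 in $db_K$ to obtain $o,a\in L_K$. For $v\in\{o,a\}$, let $y_v$ be the result of adding $v$ to $x$ in $db_K$. We keep the notation $x+v$ for the addition in $db$. The formulas of Section 2.1 give
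$$y_v=(x+v)\cap L_K .$$
We have $d(y_o,x)+d(x,y_a)\le5\delta$. It therefore suffices to find, for each of the two elements $v$, a concept on the route from $x$ to $x+v$ that has smaller rank than $x$ and is within distance $d(x,y_v)+\delta$ of $x$.

Since $v\in V_K$, it has no conflict with $K$. By Property 1(a,b), every concept of this route contains $K$. Proposition 2(b) thus applies to all of them.

*Case 1: every concept of the route lies in $L_K$.* The route then ends at $x+v=y_v$. Either $K(y_v)<K$, or the kernels are equal and $y_v$ has the smaller trace in $db_K$. In both cases $\rho(y_v)<\rho(x)$.

*Case 2: some concept of the route does not lie in $L_K$.* Let $x_j$ be the first one, so that $j\ge1$. Then $K(x_j)<K$, and $\rho(x_j)<\rho(x)$. Both $x$ and $x_{j-1}$ lie in $L_K$, so Property 1(a) gives
$$x\setminus x_j\subseteq x\setminus y_v,\qquad x_{j-1}\setminus x\subseteq y_v\setminus x .$$
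Choose $u\in x_{j-1}\setminus x_j$. It is $K$-light, and Property 1(d) gives $x_j\setminus x_{j-1}\subseteq Z(u)\cap V_K$. This set has weight at most $\delta$. The three inclusions yield $d(x,x_j)\le d(x,y_v)+\delta$. ∎

## 4 Using the ranking

### 4.1 Extraction under a thick constraint

**Theorem 1.** *A deterministic algorithm lists the $s$ solutions of any ε-thick constraint, each exactly once, with*
$$\text{space } Q,\qquad\text{delay } N^{7/\varepsilon}Q,\qquad\text{total time }\big(N^{7/\varepsilon}+s\big)Q .$$
*Here $Q$ is a fixed polynomial in the input length, the same for all ε and all constraints.*

*Proof.* Take $\delta=\varepsilon/7$. Call a move **valid** if all its concepts are solutions. For a solution $x$, let $\Phi(x)$ be the lexicographic minimum of $(\rho(x_j),j)$ over the valid moves $x_0,\dots,x_j$ from $x$. Among the moves attaining this minimum, choose the one whose element $v$ is smallest.

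If the chosen move has $j=0$, we call $x$ a **root**. Otherwise its **parent** is the neighbour $x_1$, which is a solution. There are $O(N^2)$ moves from $x$, so the parent is computed in polynomial time.

*The parent relation is a forest.* By Property 1(c), $x_1+v=x+v$. Hence $x_1,\dots,x_j$ is a valid move from $x_1$, and
$$\Phi(x_1)\le(\rho(x_j),\,j-1)<\Phi(x).$$
Following parents from any solution therefore leads to a root.

*Every root is a seed.* Let $x$ be a solution that is not a seed, and take the two moves of Proposition 5. If neither were valid, they would contain rejected concepts below and above $x$, at distance at most $7\delta=\varepsilon$ from each other. This contradicts thickness. So one of the moves is valid. It ends at a smaller rank, and $x$ is not a root.

The algorithm is as follows.

1. Run through the conflict-free sequences $K$ of fewer than $1/\delta$ distinct elements. There are at most $2N^{7/\varepsilon}$ sequences to examine.
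2. For each $K$, compute the route from the least to the greatest concept of $db_K$. Keep those of its members that are concepts of $db$, have kernel exactly $K$, are solutions, and are roots.
3. Traverse depth-first the tree of each root kept. The children of a node are those of its neighbours that are solutions and have it as their parent.

Each root is kept exactly once, so each solution is visited exactly once.

The traversal needs no stack. To leave a node, we recompute its parent and look for the parent's next child in a fixed order (Avis and Fukuda, 1996). Each entry into a node and each exit thus costs polynomial time and space.

Following Uno (2003), we store the parity of the depth, and output a node on entry at even depth and on exit at odd depth. Of any two consecutive entries or exits in a tree, at least one produces an output. Steps 1 and 2 cost $N^{7/\varepsilon}$ times a polynomial in total, which gives the three bounds. ∎

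The seeds depend only on $db$, $\mu$ and $\varepsilon$. One set of at most $2N^{7/\varepsilon+1}$ concepts therefore meets every connected component, for the neighbour relation, of the solutions of every ε-thick constraint.

### 4.2 Boolean combinations of thresholds

Suppose that the database comes with a partition of $V$ into $k$ nonempty **groups** $G_1,\dots,G_k$. Each group consists only of attributes or only of objects. With the two groups $\mathcal A$ and $\mathcal O$, the shares $|x\cap G_i|/|G_i|$ are the relative size and the relative frequency of $x$. More groups allow us to separate, for example, tumour cells from healthy cells.

So that all coordinates increase with $x$, put
$$z_i(x)=\frac{|G_i\cap x|}{|G_i|}\ \text{ for a group of attributes},\qquad z_i(x)=\frac{|G_i\setminus x|}{|G_i|}\ \text{ for a group of objects}.$$

**Definition 5 (Threshold constraint).** A **threshold constraint** specifies:

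- the number $k$ of groups and their types, with both types occurring;
- for each $i$, a partition of $[0,1]$ into finitely many intervals of positive length with rational endpoints, numbered from left to right;
- a set of accepted **boxes**, a box being a vector of $k$ interval numbers.

A concept is a solution if $(z_1(x),\dots,z_k(x))$ lies in an accepted box.

The constraint is **pinched** if there are boxes $c^-\le c\le c^+$, in the coordinatewise order, such that $c^+-c^-\in\{0,1\}^k$, the box $c$ is accepted, and both $c^-$ and $c^+$ are rejected.

The definition covers all Boolean combinations of comparisons between shares and rational constants, provided that the comparisons do not isolate a single value of a share. Pinching can be checked on the finite table of boxes.

**Theorem 2.** *Fix a threshold constraint whose shortest interval has length $w$.*

1. *If it is not pinched, it is $w/(2k)$-thick on every database for suitable weights. Its solutions can then be listed with delay $N^{14k/w+O(1)}$ in polynomial space.*
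2. *If it is pinched, deciding whether there is a solution with $A_x\ne\emptyset$ and $O_x\neq\emptyset$ is NP-complete. No output-polynomial algorithm lists its solutions unless P = NP.*

*Proof of 1.* Give each element of $G_i$ the weight $1/(k|G_i|)$. For $p\le p'$ we have
$$d(p,p')=\frac1k\sum_i\big(z_i(p')-z_i(p)\big).$$
If this is at most $w/(2k)$, each difference is less than $w$. Then $z_i(p)$ and $z_i(p')$ lie in equal or consecutive intervals. The boxes of a triple violating thickness would thus show that the constraint is pinched. So the constraint is thick, and Theorem 1 applies.

*Proof of 2.* Membership in NP is clear. We reduce from Clique, using the standard encoding of cliques by down-sets (compare Chen and Kanj, 2003).

*Down-sets.* Let $(U,E)$ be a graph and let $\ell\le|U|$ satisfy $\binom\ell2\le|E|$. Put $W=|E|+1$. Let $P$ consist of the edges and of $W$ clones of each vertex. Write $u\preceq u'$ if $u=u'$, if both are clones of one vertex, or if $u$ is a clone of an endpoint of the edge $u'$.

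A down-set $D$ of this preorder consists of all the clones of some $i$ vertices, together with $j<W$ edges between these vertices. Its size is $Wi+j$. Hence a down-set of size
$$\tau=W\ell+\binom\ell2\ \le\ |P|$$
exists if and only if the graph has an $\ell$-clique.

*The database.* Choose $M=O(|P|)$ such that every interval contains at least $|P|+3$ multiples of $1/M$. Each group has $M$ elements: a copy of $P$, at least one *free* element, and at least one *blocked* element. There are two kinds of conflict.

- A blocked element conflicts with every element of the opposite type.
- An attribute copy of $u'$ conflicts with an object copy of $u$ when $u\preceq u'$.

The only concepts containing a blocked element are $(\mathcal A,\emptyset)$ and $(\emptyset,\mathcal O)$. Any other concept $x$ contains all the free elements. Let $D$ be the down-set generated by the elements of $P$ having an attribute copy in $x$. The object copies in $x$ are then those of $P\setminus D$, and consequently the attribute copies in $x$ are those of $D$. Conversely, every down-set gives such a concept.

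For this concept,
$$Mz_i(x)=b_i+|D|,$$
where $b_i$ counts the free elements of $G_i$ for a group of attributes, and its blocked elements for a group of objects. We may choose each $b_i$ anywhere between $1$ and $M-|P|-1$.

*Positioning.* Let $c^-\le c\le c^+$ witness the pinching.

If $c_i^-=c_i^+$, let $b_i/M$ be the second smallest multiple of $1/M$ in that interval. Then $z_i$ stays in that interval for all $D$.

Otherwise, let $e_i/M$ be the smallest multiple of $1/M$ in the interval $c_i^+$, and put
$$b_i=e_i-\tau\ \text{ if } c_i=c_i^+,\qquad b_i=e_i-\tau-1\ \text{ if } c_i=c_i^- .$$
By the choice of $M$, these values are in the permitted range, and $z_i$ stays within the intervals $c_i^-$ and $c_i^+$.

The concept associated with $D$ now lies in the box $c^-$ if $|D|<\tau$, in $c$ if $|D|=\tau$, and in $c^+$ if $|D|>\tau$. A solution with both sides nonempty therefore exists exactly when the graph has an $\ell$-clique.

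Finally, an instance without a clique has at most two solutions. An output-polynomial algorithm would stop on it within a fixed polynomial time. Run the algorithm for that long. If it stops, its output decides Clique, and if it does not, there is a clique. ∎

**Example 2.** Table 3 applies the test to four conjunctions of a monotone and an anti-monotone constraint.

| Constraint | Pinched | Extraction |
|---|---|---|
| Frequency at least 20% and below 30% | no | polynomial delay |
| Frequency at least 20% in both classes of cells, and below 30% in at least one | no | polynomial delay |
| At least 10% of the genes and at least 20% of the cells | yes | NP-hard |
| Frequency at least 50% in tumour cells and below 10% in healthy cells | yes | NP-hard |

*Table 3. Four threshold constraints.*

### 4.3 Dependence on the thickness

Let $\mathcal C_k$ be the frequency window
$$\varepsilon\le \mathrm{Freq}(A)/n<2\varepsilon,\qquad\text{where }\varepsilon=\frac1{2k+2}.$$
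It is ε-thick for uniform weights on the objects, so Theorem 1 handles it with delay $N^{O(k)}$.

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma of Impagliazzo, Paturi and Zane (2001): there is $\sigma>0$ such that satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $O(2^{\sigma r})$.

**Theorem 3.** *Under ETH there is $\lambda>0$ such that, for every sufficiently large fixed $k$, no algorithm decides in time $O(N^{\lambda k})$ whether some concept satisfies $\mathcal C_k$.*

*Proof.* Take a formula with $r$ clauses and $\nu\le3r$ variables, all of which occur. Split the clauses into $k$ batches of at most $\lceil r/k\rceil$ clauses.

The objects are the $2\nu$ literals, together with a block of $2\nu$ further objects for each batch. Thus $n=(2k+2)\nu$, and $\mathcal C_k$ reads $\nu\le \mathrm{Freq}(A)<2\nu$.

For each batch, there is one attribute for each assignment of the batch's variables that satisfies the batch. This attribute conflicts with the block of its batch and with the literals that it makes true.

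An itemset with no attribute from some batch is supported by that batch's block, so its frequency is at least $2\nu$. An itemset with attributes from every batch is supported only by the literals that none of its assignments makes true. Its frequency is at most $\nu$, with equality exactly when its assignments agree with one another. Closure preserves frequency. Hence some concept satisfies $\mathcal C_k$ if and only if the formula is satisfiable.

For fixed $k$ we have $N=O(2^{3r/k})$, and the matrix is built in time $2^{3r/k}r^{O(1)}$. Take $\lambda=\sigma/3$ and $k>3/\sigma$. An algorithm running in time $O(N^{\lambda k})$ would then decide satisfiability in time $O(2^{\sigma r})$. ∎

## 5 Conclusion

Transposition makes monotone and anti-monotone constraints equally easy. Thickness is a property common to both, and it is unchanged by transposition. It is enough for polynomial delay and polynomial space, and it covers windows of fixed relative width on frequency, size and nonnegative sums. Among the threshold constraints of Definition 5, it marks exactly the limit of output-polynomial extraction, unless P = NP.

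The result is a complexity classification, and the search through all kernels is too costly to use as it stands. Theorem 3 shows that an exponent proportional to $1/\varepsilon$ is unavoidable under ETH, but it does not determine the best constant. Beyond threshold constraints, thickness is not necessary: the constraint $|A|+|O|\ge\alpha$, covered by Korhonen's algorithm, can change value arbitrarily often along a chain of concepts.

## References

- D. Avis and K. Fukuda (1996). Reverse search for enumeration. *Discrete Applied Mathematics* 65.
- J. Besson, C. Robardet and J.-F. Boulicaut (2004). Constraint-based mining of formal concepts in transactional data. *PAKDD*.
- M. Boley, T. Horváth, A. Poigné and S. Wrobel (2010). Listing closed sets of strongly accessible set systems with applications to data mining. *Theoretical Computer Science* 411.
- E. Boros, V. Gurvich, L. Khachiyan and K. Makino (2002). On the complexity of generating maximal frequent and minimal infrequent sets. *STACS*.
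- C. Bucila, J. Gehrke, D. Kifer and W. White (2003). DualMiner: a dual-pruning algorithm for itemsets with constraints. *Data Mining and Knowledge Discovery* 7.
- A. Buzmakov, S. O. Kuznetsov and A. Napoli (2017). Mining best closed itemsets for projection-antimonotonic constraints in polynomial time. arXiv:1703.09513.
- L. Cerf, J. Besson, C. Robardet and J.-F. Boulicaut (2009). Closed patterns meet n-ary relations. *ACM Transactions on Knowledge Discovery from Data* 3.
- J. Chen and I. A. Kanj (2003). Constrained minimum vertex cover in bipartite graphs: complexity and parameterized algorithms. *Journal of Computer and System Sciences* 67.
- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.
- B. Jeudy and F. Rioult (2005). Extraction de concepts sous contraintes dans des données d'expression de gènes. *CAp*. See also their Database transposition for constrained (closed) pattern mining, arXiv:0902.1259.
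- D. J. Kleitman and K. J. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41.
- T. Korhonen (2020). Listing small minimal separators of a graph. arXiv:2012.09153.
- S. O. Kuznetsov (2001). On computing the size of a lattice and related decision problems. *Order* 18.
- T. Uno (2003). Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics.
- T. Uno, T. Asai, Y. Uchida and H. Arimura (2003). LCM: an efficient algorithm for enumerating frequent closed item sets. *FIMI*.
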